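# On Barriers Whose Central Paths End at the Center of the Optimal Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Mut and Terlaky showed that the volumetric path of a linear program need not end at the point they define as the volumetric center of the optimal set. The logarithmic barrier has a similar defect in semidefinite optimization without strict complementarity. We determine the cost of removing this defect by changing the barrier. Let the feasible set be bounded and given by a strictly feasible linear matrix inequality of order $m$. For every $m\ge56$ we give an example in which the limit of the central path is not a function of the optimal set for any self-concordant barrier with parameter below $m^2/900$. Conversely, every such feasible set has a self-concordant barrier with parameter $O(m^2)$ whose central path converges to the analytic center of the optimal set for every nonzero linear objective. This barrier depends on the constraints but not on the objective. We do not claim that it can be evaluated efficiently.

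## 1 Introduction

Let $S(x)=A_0+\sum_{i=1}^n x_iA_i$, where the $A_i$ are symmetric matrices of order $m$, and let $K=\{x\in\mathbb R^n:S(x)\succeq0\}$. Throughout, $K$ is bounded and $S(x^0)\succ0$ at some point $x^0$. The logarithmic barrier is $F(x)=-\log\det S(x)$, and the volumetric barrier is $V(x)=\log\det\nabla^2F(x)$. A *$\nu$-barrier* for $K$ is a convex $C^3$ function $\Phi$ on $\operatorname{int}K$ that tends to infinity at the boundary and satisfies

$$|D^3\Phi[h,h,h]|\le2\,(D^2\Phi[h,h])^{3/2},\qquad (D\Phi[h])^2\le\nu\,D^2\Phi[h,h].$$

These are the self-concordant barriers of [15]. The function $F$ is an $m$-barrier, a multiple of $V$ is an $O(n\sqrt m)$-barrier [3, 15], and the entropic barrier is an $n$-barrier [7].

For $c\ne0$, the problem

$$\text{(SDP)}\qquad \min\ c^Tx\quad\text{s.t.}\quad S(x)\succeq0$$

has the central path $x(\mu)=\arg\min\{c^Tx+\mu\Phi(x)\}$, $\mu>0$. Multiplying $\Phi$ by a positive constant only reparameterizes this path.

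For $\Phi=F$, the path converges to the analytic center of the optimal set under strict complementarity [12], and in particular in linear optimization. In [11] Halická, de Klerk and Roos show that this hypothesis cannot be dropped, correcting a statement in [10]. In [13] Mut and Terlaky give a linear program whose volumetric path misses the volumetric center of the optimal set, which they define through the inactive constraints. For more general constraints or barriers the path need not converge at all [6, 9].

The examples in [11, 13] each concern one barrier and one definition of center. We ask what happens when both may be chosen freely, with full knowledge of $K$.

**Theorem 1.1.**

1. *For every $m\ge56$ there is a set $K$ as above, with $n\le m$, and finitely many objectives with the same optimal set, such that their central paths have no common cluster point as $\mu\to0$ for any $\nu$-barrier with $\nu<m^2/900$.*
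2. *Every set $K$ as above has an $O(m^2)$-barrier whose central path converges to the analytic center of the optimal set for every $c\ne0$. The implied constant is absolute.*

Thus the worst-case parameter needed to make the limit depend only on the optimal set is $\Theta(m^2)$. Part 1 is proved in Section 3 and part 2 in Section 4.

## 2 Properties of central paths and centers

We write $|\cdot|$ for the Euclidean norm and its operator norm. We put $\|h\|_{\Phi,x}=(D^2\Phi(x)[h,h])^{1/2}$ and $\|h\|_x=\|h\|_{F,x}$, and abbreviate $D^jf[h,\dots,h]$ to $D^jf[h]$. Every $\nu$-barrier has $\nu\ge1$ and satisfies the following at each $x\in\operatorname{int}K$ [14, Chapter 4].

- **(B1)** If $\|h\|_{\Phi,x}\le1$, then $x+h\in K$.
- **(B2)** For $y\in K$ we have $\nabla\Phi(x)^T(y-x)\le\nu$. If the left side is nonnegative, then $\|y-x\|_{\Phi,x}\le\nu+2\sqrt\nu\le3\nu$.
- **(B3)** If $s+\nabla\Phi(x)$ has dual norm $\delta<1$ at $x$, then the minimizer $y$ of $s^Ty+\Phi(y)$ satisfies $\|y-x\|_{\Phi,x}\le\delta/(1-\delta)$.

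By (B2), all cluster points of a central path as $\mu\to0$ are optimal. The next inequality is known. Inequalities of this kind underlie the barrier-independent bounds in [1, 2].

**Proposition 2.1.** *Let $x$ lie on the central path of a $\nu$-barrier, and let $\ell$ be affine and nonnegative on $K$. If $y\in K$ and $c^Ty\le c^Tx$, then $\ell(y)\le4\nu\,\ell(x)$.*

*Proof.* Since $\nabla\Phi(x)=-c/\mu$, (B2) and (B1) give $x-(y-x)/(3\nu)\in K$. Evaluating $\ell$ there gives $\ell(y)\le(1+3\nu)\ell(x)$. □

Next we recall the facial structure of $K$ [16]. The face containing $x\in K$ in its relative interior is

$$Q_x=\{y\in K:\ker S(y)\supseteq\ker S(x)\}.$$

Its affine hull is $x+L_{Q_x}$, where $L_{Q_x}$ is the space of all $h$ such that $\sum h_iA_i$ vanishes on $\ker S(x)$. Define the *type* of $x$ as the pair $(\operatorname{rank}S(x),-\dim Q_x)$, and order types lexicographically.

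Suppose that $x_j\to x$ in $K$. Eventually $\operatorname{rank}S(x_j)\ge\operatorname{rank}S(x)$. Along indices with equal rank the kernels converge, so every limit of the spaces $L_{Q_{x_j}}$ lies in $L_{Q_x}$. Hence *the type is lower semicontinuous*, and on the points of one type both $\ker S(x)$ and $L_{Q_x}$ vary continuously.

**Definition 2.2.** *A centering rule with ratio $r\ge1$ assigns to each nonempty face $Q$ a point $z_Q\in Q$ and a symmetric positive semidefinite matrix $B_Q$ with range $L_Q$, such that:*

1. *$z_Q+h\in Q$ whenever $h\in L_Q$ and $|B_Qh|\le1$;*
2. *$|B_Q(y-z_Q)|\le r$ for all $y\in Q$;*
3. *the map $x\mapsto(z_{Q_x},B_{Q_x})$ is continuous on the set of points of each type.*

Let the columns of $U$ be an orthonormal basis of the range of $S$ on the relative interior of $Q$. Put $F_Q=-\log\det(U^TSU)$, regarded as a function on that relative interior. The *analytic center* of $Q$ minimizes $F_Q$. By the *volumetric center* of $Q$ we mean the minimizer of the strictly convex function $\log\det\nabla^2F_Q$ [3]. Here the Hessian is taken along $L_Q$, whereas [13] takes it in the whole space.

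**Proposition 2.3.** *The analytic centers form a centering rule with ratio $m$. The volumetric centers form one with ratio $(n+1)\sqrt m$.*

*Proof.* In both cases define $B_Q$ by $|B_Qh|^2=D^2F_Q(z_Q)[h]$ for $h\in L_Q$. Condition 1 is (B1) for $F_Q$.

For condition 3, let $x_j\to x$ with constant type. Choose orthonormal bases $U_j\to U$ of the ranges of $S(x_j)$ and $T_j\to T$ of the spaces $L_{Q_{x_j}}$. The functions $\zeta\mapsto-\log\det U_j^TS(x_j+T_j\zeta)U_j$ converge with all derivatives, uniformly on compact subsets of the domain of their limit. By strict convexity both kinds of center converge, and so do the Hessians at the centers.

For condition 2, put $P=U^TS(z_Q)U$ and $\hat h=P^{-1/2}U^T(\sum h_iA_i)UP^{-1/2}$. Then $|B_Qh|$ is the Frobenius norm $\|\hat h\|_F$. Let $h=y-z_Q\neq0$ with $y\in Q$, so that $I+\hat h\succeq0$.

At the analytic center $\operatorname{tr}\hat h=0$. Therefore $\|\hat h\|_F\le\|I+\hat h\|_F\le\operatorname{tr}(I+\hat h)\le m$.

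At the volumetric center, extend $E_1=\hat h/\|\hat h\|_F$ to an orthonormal basis $E_1,\dots,E_k$ of $\{\hat e:e\in L_Q\}$. Stationarity gives $\sum_i\operatorname{tr}(E_i^2\hat h)=0$, and hence $\operatorname{tr}E_1^2(I+\hat h)\le k$. The eigenvalues $\lambda_i$ of $\hat h$ satisfy $|\lambda_i|\le2+\lambda_i$, so

$$m^{-1/2}\|\hat h\|_F^3\le\sum|\lambda_i|^3\le(k+1)\|\hat h\|_F^2 .$$

Since $k\le n$, the claim follows. □

## 3 The limit of the path when the parameter is small

In the following example many objectives have the same simplex as their optimal set, and each of them keeps the path away from a different part of it. Chains of $2\times2$ blocks are familiar from representations of geometric means [4] and from Sturm's work on error bounds [18]. We arrange the chains in a tree, so that $k$ objectives need only $O(k)$ blocks.

**Example 3.1.** Take a complete binary tree with $k=2^p$ leaves, $p\ge2$. Write $o$ for its root and $I^+$ for the parent of a node $I$. The variables are $u_j,\zeta_j$ for each leaf $j$, $v_I$ for each internal node $I$, and $w_1,\dots,w_l,\sigma_1,\dots,\sigma_p$. Let $u_I$ be the sum of the $u_j$ over the leaves below $I$, and put $\omega=\sum_iw_i$ and $\sigma_0=v_o$. The constraints are

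$$\begin{aligned}
&w_i\ge0,\qquad u_o\le1,\qquad v_o\le1,\qquad 0\le\zeta_j\le\sigma_p,\\
&\omega^2\le u_j\,(v_{j^+}+\zeta_j)&&\text{for each leaf }j,\\
&v_I^2\le u_I\,v_{I^+}&&\text{for each internal node }I\ne o,\\
&\sigma_a^2\le1\cdot\sigma_{a-1}&&\text{for }a=1,\dots,p.
\end{aligned}$$

Here $\beta^2\le\alpha\gamma$ stands for $\begin{bmatrix}\alpha&\beta\\\beta&\gamma\end{bmatrix}\succeq0$. The resulting matrix inequality has order $m=l+6k+2p-2$, and there are $n=l+3k+p-1\le m$ variables.

All variables are bounded. For strict feasibility take $u_j=1/(2k)$, $v_o=\sigma_a=1/2$ and $\zeta_j=1/4$. Then choose the other $v_I$, from the root downward, and finally the $w_i$, positive and small.

For each leaf $j$ consider the objective $c_j^Tx=v_o+\zeta_j\ge0$. If $v_o=0$, the constraints force $v$, $\sigma$, $\zeta$ and $w$ to vanish. So all $k$ objectives have the optimal set

$$\{u\ge0,\ u_o\le1,\ v=0,\ \sigma=0,\ \zeta=0,\ w=0\}.$$

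**Theorem 3.2.** *If the central paths of a $\nu$-barrier for the $k$ objectives of Example 3.1 have a common cluster point as $\mu\to0$, then $\nu\ge kl/16$.*

*Proof.* Let $u^*$ be the $u$-part of the common cluster point. Descend from the root, always moving to a child with the smaller value of $u_I^*$. This gives nodes $I_p=o,I_{p-1},\dots,I_0=j$ with $u^*_{I_b}\le2^{b-p}$. Since $\sum_{b=0}^{p-1}(b-p)2^{-b}\le\sum_{b\ge0}(b-p)2^{-b}=2-2p$, we have

$$\prod_{b=0}^{p-1}(u^*_{I_b})^{2^{-b}}\le\frac4{k^2}.\tag{1}$$

Let $x$ lie on the central path for $c_j$, with $\epsilon=c_j^Tx>0$ small. At $x$ we have $v_o\le\epsilon$ and $\zeta_j\le\epsilon$. The constraints along the chosen branch then give

$$\omega^2\le\epsilon^{2/k}\prod_{b=0}^{p-1}u_{I_b}^{2^{-b}}+\epsilon.\tag{2}$$

For a bound in the other direction, fix $i\le l$ and define a point $y$ by

$$u_j=\tfrac12,\qquad w_i=\tfrac12\epsilon^{1/k},\qquad v_{I_b}=\tfrac12\epsilon^{2^b/k},\qquad\sigma_b=(\epsilon/2)^{2^{-b}}\qquad(1\le b\le p).$$

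For leaves $j'\ne j$ put $u_{j'}=1/(2k)$ and $\zeta_{j'}=\sigma_p$. Set all other variables to zero.

The constraints on the branch hold because $u_{I_b}\ge1/2$. The constraint of a leaf $j'\ne j$ holds once $\frac14\epsilon^{2/k}\le\frac1{2k}(\epsilon/2)^{1/k}$, which is true for small $\epsilon$. The other constraints are immediate. Thus $y\in K$ and $c_j^Ty=\epsilon/2$.

Proposition 2.1 with $\ell=w_i$ shows that $w_i\ge\epsilon^{1/k}/(8\nu)$ at $x$. Summing over $i$ and using (2), we obtain

$$\Big(\frac l{8\nu}\Big)^2\le\prod_{b=0}^{p-1}u_{I_b}^{2^{-b}}+\epsilon^{1-2/k}.$$

Let $x$ tend to the cluster point. Since $k\ge4$, (1) gives $l/(8\nu)\le2/k$. □

*Proof of Theorem 1.1, part 1.* Choose a power of two $k$ with $m/28<k\le m/14$. Then $k\ge4$. Put $l=m-(6k+2p-2)\ge m-7k\ge m/2$. Theorem 3.2 applies, and $kl/16>m^2/900$. □

**Corollary 3.3.** *For all large $m$, two of these objectives have volumetric paths with different limits.*

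*Proof.* The gradient of $V$ is rational. So each volumetric path is bounded and semialgebraic, and hence converges [5]. Since $n\le m$, a multiple of $V$ is an $O(m^{3/2})$-barrier, and part 1 of Theorem 1.1 applies. □

In semidefinite optimization, therefore, no definition of the center of the optimal set can describe the limit of the volumetric path.

## 4 A barrier with prescribed limits

Part 2 of Theorem 1.1 follows from Proposition 2.3 and the next result.

**Theorem 4.1.** *For every centering rule with ratio $r$ there is an $O(mr)$-barrier for $K$ such that, for every $c\ne0$, the central path converges to $z_Q$, where $Q$ is the optimal set of (SDP).*

We first add to $F$ a smoothed exact penalty that holds the path near $z_Q$ for one face $Q$. We then merge the penalties of all faces into one function. Finally we cancel the remaining error by a small change of the Legendre transform.

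In this section $C$ denotes absolute constants, which may differ between occurrences. Terms $O(\cdot)$ and $o(1)$ referring to $t\to\infty$ may depend on all the data. Put

$$N=8m/\kappa,\qquad\rho=Nr,\qquad W_Q(x)=NB_Q(x-z_Q).$$

Here $\kappa\in(0,1/2]$ is an absolute constant to be fixed at the end. The constants $C$ do not depend on $\kappa$.

Call a smooth function $f$ with positive definite Hessian *regular* if $|D^jf[h]|\le C(D^2f[h])^{j/2}$ for $j=3,4,5$. By polarization, similar bounds then hold for mixed derivatives.

The Legendre transform $f^*$ of a regular function is regular. Indeed, choose coordinates in which $\nabla^2f=I$ at a given point. The derivatives of the inverse map $\nabla f^*=(\nabla f)^{-1}$ are then fixed sums of compositions of derivatives of $\nabla f$. The same argument applies to the bound for $j=3$ alone.

Both $F$ and $-\log(1-|v|^2)$ are regular, since on each line they have the form $\text{const}-\sum_i\log(1+a_i\tau)$ with real $a_i$. Let $\theta$ be the Legendre transform of $-\log(1-|v|^2)$, $v\in\mathbb R^n$. It is regular, and

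$$\nabla\theta(w)=\frac{w}{1+\sqrt{1+|w|^2}},\qquad\nabla^2\theta(w)^{-1}=\big(1+\sqrt{1+|w|^2}\big)I+ww^T.$$

Hence $\Theta(w)=\theta(w)+|w|^2/(2\rho)$ is regular and satisfies

$$\rho^{-1}I\preceq\nabla^2\Theta\preceq I,\qquad\nabla^2\Theta\succeq\tfrac14I\ \text{ for }|w|\le1,\qquad|\nabla\Theta|\le3\ \text{ for }|w|\le2\rho.\tag{3}$$

On $\operatorname{int}K$ we use Thompson's metric

$$d(x,y)=\min\{\tau\ge0:e^{-\tau}S(x)\preceq S(y)\preceq e^\tau S(x)\}.$$

Given $c\ne0$ with optimal set $Q$, let $B=NB_Q$ and $G_Q=F+\Theta\circ W_Q$. Let $y_c(t)$ be the minimizer of $tc^Tx+G_Q(x)$. The next proposition describes this auxiliary path.

**Proposition 4.2.** *As $t\to\infty$, the point $y=y_c(t)$ satisfies the following:*

1. *$c^T(y-z_Q)\le m/t$, $\ S(z_Q)\preceq mS(y)$, and $d(y,x^0)\le\log t+O(1)$.*
2. *$W_Q(y)$ converges to some $\xi\in L_Q$ with $|\xi|\le\kappa/2$.*
3. *$B\,\nabla^2G_Q(y)^{-1}B$ converges to a symmetric matrix $Y^*$ that vanishes on $L_Q^\perp$ and has eigenvalues in $[1/2,4]$ on $L_Q$.*

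*Proof.* Put $q=\nabla\Theta(W_Q(y))$. This is a positive multiple of $W_Q(y)$, and it is bounded in $t$. The optimality condition $tc+\nabla F(y)+Bq=0$ gives, for every $y'\in K$,

$$0\le\operatorname{tr}\big(S(y)^{-1}S(y')\big)=m+tc^T(y'-y)+q^T\big(W_Q(y')-W_Q(y)\big).\tag{4}$$

1. For $y'=z_Q$, (4) reads

$$\operatorname{tr}\big(S(y)^{-1}S(z_Q)\big)+tc^T(y-z_Q)+q^TW_Q(y)=m.\tag{5}$$

All three terms are nonnegative, which proves the first two claims. For $y'=x^0$, (4) gives $S(x^0)\preceq O(t)S(y)$. Compactness gives $S(y)\preceq O(1)S(x^0)$, and the third claim follows.

2. The path $y_c$ is bounded and semialgebraic, so it converges and $\xi$ exists. If $\xi\ne0$, Definition 2.2 provides $y'\in Q$ with $W_Q(y')=-N\xi/|\xi|$. Since $c^T(y'-y)\le0$, passing to the limit in (4) gives $N|\nabla\Theta(\xi)|\le m$. Thus $v=\nabla\theta(\xi)$ has $|v|\le\kappa/8$, and $|\xi|=2|v|/(1-|v|^2)\le\kappa/2$.

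3. Let $h\in L_Q$ with $|Bh|\le N$. Then $z_Q\pm h\in K$, so $-S(z_Q)\preceq\sum h_iA_i\preceq S(z_Q)$. In general $-Z\preceq X\preceq Z$ implies $\|X\|_F\le\operatorname{tr}Z$. After scaling by $S(y)^{-1/2}$, (5) therefore gives $\|h\|_y\le m\le N$. By homogeneity and (3),

$$D^2G_Q(y)[h]\le2|Bh|^2\qquad(h\in L_Q).$$

For $0\ne e\in L_Q$ write $e=Bh$ with $h\in L_Q$. The Cauchy–Schwarz inequality gives

$$e^TB\,\nabla^2G_Q(y)^{-1}Be\ge\frac{(e^TBh)^2}{D^2G_Q(y)[h]}\ge\frac{|e|^2}2 .$$

For large $t$, part 2 and (3) give $\nabla^2G_Q(y)\succeq B^2/4$, so the matrix has norm at most $4$. It is semialgebraic in $t$ and therefore converges. □

The penalty depends on $Q$, which the barrier must infer from the current point. We do this with a slowly shrinking threshold, as in active set identification [8]. For an affine map $A$ put $\|A\|_K=\max_K|A|$. By (B1),

$$|DA\,h|\le\|A\|_K\|h\|_x\qquad(x\in\operatorname{int}K).\tag{6}$$

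**Proposition 4.3.** *One can assign an affine map $\widehat W_x$ to each $x\in\operatorname{int}K$, independently of $c$, so that the following holds for every $c\ne0$ and $R>0$. As $t\to\infty$,*

$$\operatorname{dist}(x,Q)\to0\quad\text{and}\quad\|\widehat W_x-W_Q\|_K\to0$$

*uniformly over the points $x$ with $d(x,y_c(t))\le R$. Here dist is Euclidean distance.*

*Proof.* Put $\epsilon(x)=1/(1+d(x,x^0))$. Choose a point $\pi(x)$ of least type among the points $y\in K$ with $|y-x|\le\epsilon(x)$. Define $\widehat W_x=W_{Q_{\pi(x)}}$.

Let $t_j\to\infty$, $y_j=y_c(t_j)$ and $d(x_j,y_j)\le R$. By compactness it suffices to treat the case where $x_j$ converges to some $\bar x$.

The point $(e^Ry_j-x_j)/(e^R-1)$ lies in $K$. By Proposition 4.2, it follows that $c^T(x_j-z_Q)\le e^Rm/t_j$. The continuous semialgebraic functions $\operatorname{dist}(x,Q)$ and $c^T(x-z_Q)$ have the same zeros on the compact set $K$. By the Łojasiewicz inequality [5], the first is at most a constant times a positive power of the second. So $\operatorname{dist}(x_j,Q)=O(t_j^{-\gamma})$ for some $\gamma>0$.

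Thus $\bar x\in Q$. Moreover $S(z_Q)\preceq me^RS(\bar x)$, so $\bar x$ is in the relative interior of $Q$.

Since $\bar x$ is a boundary point of $K$, we have $\epsilon(x_j)\to0$ and $\pi(x_j)\to\bar x$. On the other hand, $\epsilon(x_j)\ge1/(\log t_j+O(1))$, which eventually exceeds $\operatorname{dist}(x_j,Q)$. The point of $Q$ nearest to $x_j$ is then a candidate for $\pi(x_j)$. It tends to $\bar x$, so it eventually lies in the relative interior of $Q$ and has the type of $\bar x$.

The type of $\pi(x_j)$ is therefore eventually at most that of $\bar x$. By lower semicontinuity the two types are eventually equal. Condition 3 of Definition 2.2 now gives $\widehat W_{x_j}\to W_Q$. □

Next we join these maps into a single map that is nearly affine in the local norm.

**Proposition 4.4.** *There is a smooth map $W:\operatorname{int}K\to\mathbb R^n$ such that:*

1. *$|W(x)|\le2\rho$ and $|D^jW(x)[h]|\le\frac16\|h\|_x^j$ for $2\le j\le5$.*
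2. *For every $c\ne0$ and all points $x_t$ with $d(x_t,y_c(t))$ bounded,*
$$\sup_{\|h\|_{x_t}\le1}|D^j(W-W_Q)(x_t)[h]|\to0\qquad(t\to\infty,\ j=0,1,2).$$

*Proof.* We begin with a partition of unity. In the cone of positive definite matrices, choose a maximal $\frac12$-separated set for Thompson's metric. Take a smooth nonnegative function that equals $1$ on the ball of radius $\frac12$ about $I$ and is supported in the ball of radius $1$. Move it to each chosen point by a congruence.

Congruences preserve the metric and the local norm, and closed balls are compact. Hence these functions form a locally finite family with bounded overlap and uniform derivative bounds. Their sum is at least $1$ by maximality. Divide by the sum, compose with $S$, and discard the functions that vanish identically. We obtain a partition of unity $\{\chi_\alpha\}$ on $\operatorname{int}K$ whose supports have diameter at most $2$, with

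$$\sum_\alpha|D^j\chi_\alpha(x)[h]|\le\Gamma\|h\|_x^j\qquad(0\le j\le5)\tag{7}$$

for some $\Gamma=\Gamma(m)\ge1$. Pick a point $x_\alpha$ in each support.

Choose $\epsilon>0$ small and $R$ large so that $\delta=2\epsilon+8\rho/R$ satisfies $11\Gamma\delta\le1/6$. Call a point *settled* if there is an affine map $A$ with

$$|A(x)|\le\tfrac32\rho\quad\text{and}\quad\|\widehat W_x-A\|_K\le\epsilon$$

for every $x$ within $d$-distance $R+4$ of that point. Let $Z$ be the set of settled points. By Proposition 4.3, with $A=W_Q$, points at bounded distance from $y_c(t)$ are settled for large $t$. Define

$$a_\alpha=\max\{0,\,1-d(x_\alpha,Z)/R\},\qquad M_\alpha=a_\alpha\widehat W_{x_\alpha},\qquad W=\sum_\alpha\chi_\alpha M_\alpha .$$

1. Fix $x$, and consider only the indices $\alpha$ whose support contains $x$. If all their $a_\alpha$ vanish, then $W=0$ near $x$.

Otherwise some $x_\beta$ is within distance $R$ of a settled point. All these $x_\alpha$ are then within distance $R+4$ of that point. So is the ellipsoid $E=\{x+h:\|h\|_x\le1/2\}$, whose points are within distance $\log2$ of $x$. Consequently $|\widehat W_{x_\alpha}|\le2\rho$ on $E$, which gives $|W(x)|\le2\rho$.

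Since $|a_\alpha-a_\beta|\le4/R$, we also have $|M_\alpha-M_\beta|\le\delta$ on $E$. Hence $|D(M_\alpha-M_\beta)h|\le2\delta\|h\|_x$. Apply the product rule and (7) to $W-M_\beta=\sum_\alpha\chi_\alpha(M_\alpha-M_\beta)$. For $2\le j\le5$ this gives

$$|D^jW(x)[h]|\le(1+2j)\Gamma\delta\|h\|_x^j\le\tfrac16\|h\|_x^j .$$

2. For large $t$, all indices whose support contains $x_t$ have $a_\alpha=1$. Near $x_t$ we then have $W-W_Q=\sum_\alpha\chi_\alpha(\widehat W_{x_\alpha}-W_Q)$. The claim follows from Proposition 4.3, (6) and (7). □

Put $G=F+\Theta\circ W$. This function does not depend on the objective. It tends to infinity at the boundary because $G-F$ is bounded.

**Proposition 4.5.** *The function $G$ is regular, $(DG[h])^2\le C\rho\,D^2G[h]$, and*

$$\nabla^2G\succeq\tfrac12\nabla^2F+DW^T\,\nabla^2\Theta(W)\,DW.\tag{8}$$

*Proof.* Let $\langle h\rangle^2=\|h\|_x^2+D^2\Theta(W)[DW\,h]$. Then

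$$D^2G[h]=\langle h\rangle^2+\nabla\Theta(W)^TD^2W[h].$$

By (3) and Proposition 4.4, the last term is at most $\frac12\|h\|_x^2$ in absolute value. This proves (8), and in particular $D^2G[h]\ge\frac12\langle h\rangle^2$.

For $3\le j\le5$, the chain rule writes $D^j(\Theta\circ W)[h]$ as a bounded number of terms

$$D^i\Theta\big[D^{j_1}W[h],\dots,D^{j_i}W[h]\big],\qquad j_1+\dots+j_i=j.$$

The term with $i=1$ is at most $\frac12\|h\|_x^j$ in absolute value. In the norm defined by $\nabla^2\Theta\preceq I$, each argument $D^aW[h]$ has length at most $\langle h\rangle^a$. By the regularity of $\Theta$, the terms with $i\ge2$ are therefore bounded by $C\langle h\rangle^j$. Hence $G$ is regular.

Finally, (3) gives $|DG[h]|\le\sqrt m\,\|h\|_x+3|DW\,h|\le(\sqrt m+3\sqrt\rho)\langle h\rangle$, and $m\le\rho$. □

We now pass to the Legendre transform $G^*$, which is finite and regular on $\mathbb R^n$. For $s\in\mathbb R^n$ put

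$$X(s)=\nabla G^*(s),\qquad w(s)=W(X(s)),\qquad J(s)=DW(X(s)),\qquad Y(s)=J(s)\nabla^2G^*(s)J(s)^T,$$

and $|h|_s^2=D^2G^*(s)[h]$. Proposition 4.5 gives $|s|_s^2\le C\rho$.

**Proposition 4.6.**

1. *Wherever $|w(s)|\le1$, we have $|D^jw(s)[h]|\le C|h|_s^j$ and $|D^jY(s)[h]|\le C|h|_s^j$ for $0\le j\le3$.*
2. *For $c\ne0$, with $\xi$ and $Y^*$ as in Proposition 4.2, as $t\to\infty$ we have*
$$W_Q(X(-tc))\to\xi,\qquad w(-tc)\to\xi,\qquad Y(-tc)\to Y^*,\qquad Dw(-tc)\,B\to Y^*.$$

*Proof.*

1. Change coordinates in $x$, and dually in $s$, so that $\nabla^2G(X(s))=I$ at the given point. This leaves $w$ and $Y$ unchanged. By (8) and (3), $|DW|\le2$ there. By (8) and Proposition 4.4, the derivatives of $W$ of orders $2$ to $4$ are bounded by $C$. The derivatives of $G^*$ of orders $2$ to $5$ are bounded by $C$ as well. The chain rule gives the claim.

2. Write $y_t=y_c(t)$. By Proposition 4.4 and (6), the first two derivatives of $G-G_Q=\Theta\circ W-\Theta\circ W_Q$ tend to zero in the local norm at points within bounded distance of $y_t$.

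In particular $tc+\nabla G(y_t)=\nabla(G-G_Q)(y_t)$ tends to zero in the norm dual to $\|\cdot\|_{y_t}$. A constant multiple of $G$ is a self-concordant barrier, so (B3) and (8) give $\|X(-tc)-y_t\|_{y_t}\to0$.

Hence $X(-tc)$ and $y_t$ approach each other both in the metric $d$ and in Euclidean distance. This gives the first two limits. With $H_t=\nabla^2G_Q(y_t)\succeq\nabla^2F(y_t)$, it also gives

$$H_t^{-1/2}\,\nabla^2G(X(-tc))\,H_t^{-1/2}\to I,\qquad(J(-tc)-B)H_t^{-1/2}\to0 .$$

The matrix $BH_t^{-1/2}$ is bounded by (6), and $BH_t^{-1}B\to Y^*$. Since $Dw=J\nabla^2G^*$, the last two limits follow. □

Thus the path of $G$ misses $z_Q$ by the small error $\xi$, which may depend on $c$. To cancel it we compare $w$ at two multiples of the same vector $s$, as in Richardson extrapolation.

*Proof of Theorem 4.1.* Put $\lambda=\kappa^2/2$ and

$$\psi_0(s)=G^*(s/2)+\kappa^{-2}G^*(\lambda s).$$

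Then $\nabla\psi_0(s)=\frac12X(s/2)+\frac12X(\lambda s)$. The Hessian of $\psi_0$ defines the norm

$$[h]_s^2=|h/2|_{s/2}^2+\kappa^{-2}|\lambda h|_{\lambda s}^2 .$$

We have $|D^3\psi_0[h]|\le C[h]_s^3$ and $[s]_s^2\le C\kappa^{-2}\rho$.

Fix a smooth function $\eta$ on $\mathbb R$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. Fix a smooth compactly supported function $\varphi$ with $\varphi(\tau)=1/\tau$ on $[1/2,4]$. Write

$$a(s)=w(s/2),\qquad b(s)=w(\lambda s)/\kappa,\qquad\Delta(s)=a(s)-\kappa b(s),$$

and define

$$g(s)=\frac{\kappa}{1/2-\lambda}\;\eta(|a|^2)\,\eta(|b|^2)\;b^T\varphi\big(Y(s/2)\big)\Delta,\qquad\psi=\psi_0-g.\tag{9}$$

We first show that a multiple of $\psi^*$ is a barrier. The function $g$ vanishes outside the closed set where $|a|\le1$ and $|b|\le1$. On that set Proposition 4.6 applies at both $s/2$ and $\lambda s$. Since $|h/2|_{s/2}\le[h]_s$ and $|\lambda h|_{\lambda s}\le\kappa[h]_s$, the $j$-th derivatives of $a$, $b$ and $Y(s/2)$ in direction $h$ are bounded by $C[h]_s^j$ for $0\le j\le3$.

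The same bounds hold for $\varphi(Y(s/2))$. To see this, write $\varphi(Y)=\int\hat\varphi(\tau)e^{i\tau Y}d\tau$ with $\hat\varphi$ rapidly decreasing. Duhamel's formula

$$D(e^{i\tau Y})[h]=i\tau\int_0^1e^{i\sigma\tau Y}\,DY[h]\,e^{i(1-\sigma)\tau Y}d\sigma,$$

applied repeatedly, bounds the $j$-th derivative of $e^{i\tau Y(s/2)}$ by $C(1+|\tau|)^j[h]_s^j$.

It follows from (9) that

$$|D^jg(s)[h]|\le C\kappa\,[h]_s^j\qquad(0\le j\le3).$$

Now fix $\kappa$ so that $C\kappa\le1/2$ in this inequality. Then $\frac12[h]_s^2\le D^2\psi[h]\le\frac32[h]_s^2$, and

$$|D^3\psi[h]|\le C(D^2\psi[h])^{3/2},\qquad s^T\nabla^2\psi(s)s=O(mr).\tag{10}$$

By [17, Theorem 16.4],

$$\psi_0^*(x)=\min\{G(y)+\kappa^{-2}G(y'):(y+y')/2=x\},$$

which is finite exactly on $\operatorname{int}K$. Since $g$ is bounded, $\psi^*$ has the same domain. Being lower semicontinuous, $\psi^*$ tends to infinity at the boundary.

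The map $\nabla\psi$ is a diffeomorphism of $\mathbb R^n$ onto $\operatorname{int}K$ with inverse $\nabla\psi^*$ [17, Theorem 26.5]. So (10) becomes

$$|D^3\psi^*[h]|\le C(D^2\psi^*[h])^{3/2},\qquad(D\psi^*[h])^2\le O(mr)\,D^2\psi^*[h].$$

Thus an absolute multiple $\Phi$ of $\psi^*$ is an $O(mr)$-barrier. Its central path for $c$ is $t\mapsto\nabla\psi(-tc)$, with $t$ proportional to $1/\mu$.

It remains to find the limit. Put $s=-tc$ and let $t\to\infty$. Proposition 4.6 gives

$$W_Q(\nabla\psi_0(s))\to\xi,\qquad a\to\xi,\qquad\kappa b\to\xi,\qquad\Delta\to0.$$

Since $|\xi|\le\kappa/2$, both cutoffs in (9) equal $1$ near $s$ for large $t$.

Fix $e\in\mathbb R^n$ and differentiate $g$ in the direction $Be$. The norm $[Be]_s$ stays bounded, because $\nabla^2G^{-1}\preceq2\nabla^2F^{-1}$ is bounded on $\operatorname{int}K$ by (B1). So the terms in which $\Delta$ is not differentiated tend to zero. For the remaining term, Proposition 4.6 gives

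$$D\Delta(s)[Be]=\tfrac12Dw(s/2)Be-\lambda Dw(\lambda s)Be\ \to\ (\tfrac12-\lambda)Y^*e.$$

Hence $Dg(s)[Be]\to\xi^T\varphi(Y^*)Y^*e$. By Proposition 4.2, $\varphi(Y^*)Y^*$ is the orthogonal projection onto $L_Q$, and $\xi\in L_Q$. Therefore $B\nabla g(s)\to\xi$, and

$$W_Q(\nabla\psi(s))=W_Q(\nabla\psi_0(s))-B\nabla g(s)\to0.$$

Every cluster point of the central path lies in $Q$, and $z_Q$ is the only zero of $W_Q$ in $Q$. So the path converges to $z_Q$. □

By Proposition 2.3, the theorem also gives an $O(nm^{3/2})$-barrier whose central paths all end at the volumetric center of the optimal set, as defined in Section 2.

## 5 Conclusion

For bounded feasible sets given by a strictly feasible matrix inequality of order $m$, the limit of the central path can always be made a function of the optimal set, and the worst-case barrier parameter needed is $\Theta(m^2)$. Below this order, the failure found in [11, 13] for particular barriers occurs on a single feasible set for every barrier and every definition of center. At this order, one barrier sends the paths of all objectives to the analytic centers of their optimal sets, with or without strict complementarity. The construction is an existence proof, and we leave open whether such a barrier can be evaluated in polynomial time.

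## References

[1] X. Allamigeon, D. Dadush, G. Loho, B. Natura, and L. A. Végh. Interior point methods are not worse than Simplex. arXiv:2206.08810, 2022.

[2] X. Allamigeon, S. Gaubert, and N. Vandame. No self-concordant barrier interior point method is strongly polynomial. arXiv:2201.02186, 2022.

[3] K. M. Anstreicher. The volumetric barrier for semidefinite programming. *Mathematics of Operations Research*, 25(3):365–380, 2000.

[4] A. Ben-Tal and A. Nemirovski. *Lectures on Modern Convex Optimization*. SIAM, 2001.

[5] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[6] J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. arXiv:2001.07999, 2020.

[7] S. Chewi. The entropic barrier is $n$-self-concordant. arXiv:2112.10947, 2021.

[8] F. Facchinei, A. Fischer, and C. Kanzow. On the accurate identification of active constraints. *SIAM Journal on Optimization*, 9:14–32, 1998.

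[9] J. C. Gilbert, C. C. Gonzaga, and E. Karas. Examples of ill-behaved central paths in convex optimization. *Mathematical Programming*, 103:63–94, 2005.

[10] D. Goldfarb and K. Scheinberg. Interior point trajectories in semidefinite programming. *SIAM Journal on Optimization*, 8:871–886, 1998.

[11] M. Halická, E. de Klerk, and C. Roos. On the convergence of the central path in semidefinite optimization. *SIAM Journal on Optimization*, 12(4):1090–1099, 2002.

[12] E. de Klerk. *Aspects of Semidefinite Programming: Interior Point Algorithms and Selected Applications*. Kluwer, 2002.

[13] M. Mut and T. Terlaky. On the volumetric path. Technical report, Lehigh University, 2010.

[14] Yu. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[15] Yu. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[16] M. Ramana and A. J. Goldman. Some geometric results in semidefinite programming. *Journal of Global Optimization*, 7:33–50, 1995.

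[17] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[18] J. F. Sturm. Error bounds for linear matrix inequalities. *SIAM Journal on Optimization*, 10:1228–1248, 2000.
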